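# REINFORCEMENT LEARNING FOR ADMISSION AND MATCHING IN TWO-SIDED QUEUES WITH ARBITRARY TYPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In most two-sided markets, the attributes of a customer and a server decide whether they can be paired and what the pairing is worth. The state must then list the type of every waiting entity, so it takes exponentially many values, or uncountably many when types are continuous. We show that the optimal admission and matching policy can be learned at a cost that does not depend on the types. Types may come from any measurable space, with no smoothness or dimension assumption. Arrival laws and abandonment rates are unknown and monotone in the queue length. With buffer size $B$ and $C\le B+1$ congestion levels on which arrivals may depend, our algorithm has regret $O(\sqrt{CBT\log T}+CB^2\log^7T)$ over $T$ steps, against the optimal dynamic policy. We also prove a lower bound of $\Omega(\sqrt{CBT})$ once $T$ exceeds a polynomial in $B$. For such horizons the minimax regret is $\tilde\Theta(\sqrt{BT})$ with state-independent arrivals, and $\tilde\Theta(B\sqrt T)$ when every queue length has its own arrival law.

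## 1 INTRODUCTION

A ride-hailing platform must decide whom to keep waiting and whom to pair, and both decisions depend on who is already in the system. For known models with finitely many types, there is a developed theory of approximately optimal matching policies (Bušić & Meyn, 2014; Aouad & Saritaç, 2022; Arnosti et al., 2026). In practice the arrival law is unknown and reacts to congestion. Moreover, a type such as a route may never be seen twice.

General-purpose reinforcement learning bounds are polynomial in the number of states (Auer et al., 2008; Boone & Zhang, 2024; Zamir et al., 2026), which makes them uninformative here. Much better bounds are available for queues with a one-dimensional state (Anselmi et al., 2022; Weber et al., 2024). Our starting point is the paper introducing the UCRL-TSAC algorithm, which we cite as (TSAC). It treats a two-sided queue with monotone state-dependent rates, and obtains regret $\tilde O(S^{1.5}\sqrt{NT})$ for $S$ states, $N$ types and fixed rate bounds. Every customer there is compatible with every server, so the system is a birth-death process. Compatibilities are proposed as future work.

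Two other lines of work are close to ours. In learning for matching, Yang & Ying (2024) consider finitely many types and a fluid benchmark, while Okada et al. (2026) approximate the value function by a neural network. In MDPs with observed exogenous inputs, Wan et al. (2024) determine the episodic minimax regret in terms of an effective dimension of the input. The side-observation bounds of Dann et al. (2020) contain the number of successor states. Both quantities can be infinite in our setting. Pla et al. (2026) avoid dependence on the input space in PAC bounds for tabular MDPs with i.i.d. inputs and sampling oracles. In a matching queue, however, the inputs become part of the state, and the policy determines which arrival law is sampled.

### 1.1 CONTRIBUTIONS

We determine the large-horizon minimax regret of two-sided queues with compatibilities, up to a factor $\sqrt{\log T}$. The upper bound holds for every type space, while the lower bound uses only $5B+2$ types. Thus a continuum of unrelated types is essentially no harder than $O(B)$ types. State-dependence, in contrast, costs a full factor $\sqrt C$ even under monotonicity. We also give a type-independent bound for arbitrary bounded rewards when only the total rates are monotone. We know of no published regret bound against the optimal matching policy that covers unrestricted types.

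The main obstacle is that the model cannot be estimated in total variation. We instead run value iteration so that each value function is tested on data that did not produce it. The central step is a concave potential on the whole sequence of iterates, whose Jensen gap pays for the estimation errors.

Several ingredients are borrowed. Monotone variance-reduced value iteration appears in Sidford et al. (2018), truncation of values in Fruit et al. (2018), and doubling in Auer et al. (2008). Counting states by the observations they contain is the sample compression idea of Littlestone & Warmuth (1986). Our estimator combines median-of-means (see Lugosi & Mendelson, 2019) with an inequality of Feige (2006).

### 1.2 PAPER STRUCTURE

Section 2 defines the model and Section 3 the algorithm. Section 4 states the bias and regret bounds, and Section 5 the lower bound. All proofs are in the Appendix.

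## 2 PROBLEM FORMULATION

Each entity is a customer or a server, and has a type in an arbitrary measurable space. A known measurable relation specifies which pairs are compatible. A *pool* is a finite collection of entities. At most $B\ge1$ entities may wait on each side, and the system starts empty.

We work in uniformized time. The state $s=(x,i)$ consists of the waiting pool $x$ and one of four *channels* $i$, drawn uniformly and independently at each step. If $x$ contains $m$ customers, the two customer channels act as follows.

- In the arrival channel, a customer arrives with type drawn from a sub-probability measure $\lambda_m$. With the remaining probability, nothing happens.
- In the abandonment channel, a uniformly chosen waiting customer leaves with probability $\gamma(m)$, where $\gamma(0)=0$.

The server channels act in the same way, with parameters $\mu_m$ and $\eta(m)$ indexed by the number of waiting servers. All of $\lambda,\mu,\gamma,\eta$ are unknown. The lengths $\{0,\dots,B\}$ are divided into $C$ known intervals, called *levels*, on which $\lambda_m$ and $\mu_m$ are constant. Taking $C=B+1$ imposes no restriction.

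The agent observes the resulting pool $y$ and chooses an action $a$. An action matches some disjoint compatible pairs and may remove any other entities, leaving a pool $x'(y,a)$ that fits the buffers. Rejecting an arrival is a special case of removal. The reward $r(y,a)$ is a known measurable function. Unlike (TSAC), the model is in discrete time, permits removal, and lets each side's rates depend only on its own length.

Let $g^*$ be the optimal long-run average reward over all policies that know the model. The expected regret is
$$\mathcal R(T)=Tg^*-\mathbb E\sum_{t=1}^T r_t .$$

Our main assumption says that congestion discourages arrivals and encourages abandonment.

**Assumption 1.** *The measures $\lambda_m,\mu_m$ are setwise non-increasing in $m$, and $\gamma,\eta$ are non-decreasing. The reward is the sum of values $v(\theta,\theta')\in[0,1]$ over matched pairs, minus holding costs $\chi(\theta)\in[0,1]$ over the entities kept.*

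We also consider an alternative modeled on (TSAC), under which the mix of types may change arbitrarily between levels.

**Assumption 2.** *The total masses of $\lambda_m,\mu_m$ are non-increasing in $m$. The functions $\gamma,\eta$ are non-decreasing and lie in $[1/\kappa,1/2]$ for $m\ge1$, with $\kappa$ known. The reward is any measurable function with values in $[0,1]$.*

The *input* $z$ of a step is the arriving type (or "none") in an arrival channel, and the indicator of an abandonment otherwise. The *context* $\xi(s)$ is the channel together with the relevant level for arrivals, or the relevant length for abandonments. The law $P_\xi$ of the input depends only on the context. There are $2C$ arrival contexts and $2(B+1)$ abandonment contexts. For bounded measurable $V$, define
$$QV(y)=\max_a\Big\{r(y,a)+\tfrac14\sum_i V(x'(y,a),i)\Big\},$$
$$FV(s,z)=\mathbb E[QV(y)\mid s,z],\qquad \mathcal TV(s)=\int FV(s,z)\,P_{\xi(s)}(dz).$$
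The expectation in $F$ is only over which entity abandons. Hence the agent can compute $Q$ and $F$, but not the Bellman operator $\mathcal T$.

**Definition 1.** *A model has bias bounds $(L,H)$ if two conditions hold. First, its rewards lie in $[0,H]$ after adding a known constant. Second, for every $\epsilon>0$ there is a measurable $h$ with values in $[0,H]$ such that, for all $s,z,z'$,*
$$|\mathcal Th(s)-h(s)-g^*|\le\epsilon,\qquad |Fh(s,z)-Fh(s,z')|\le L .$$

The constant does not affect regret, and the algorithm assumes that it has been added. Telescoping $h$ shows that the optimal expected $T$-step reward is within $H$ of $Tg^*$.

## 3 REINFORCEMENT LEARNING ALGORITHM

The algorithm is given $T\ge2$ and $(L,H)$. It maintains a target gain $g$ and a vector $n$ of sample counts. From these it computes a function $V^{n,g}\ge0$, defined in Section 3.2. A zero of this function at the current state is evidence that the target is too high.

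**Algorithm 1.** Set $g\leftarrow H$. For $t=1,\dots,T$:

1. Observe $s_t$. For each context $\xi$, let $n_\xi$ be the largest power of two not exceeding its number of earlier visits, or $0$ if there were none.
2. While $V^{n,g}(s_t)=0$ and $g\ge0$, set $g\leftarrow g-H/T$.
3. Observe the pool $y_t$, and take an action attaining $QV^{n,g}(y_t)$.

### 3.1 CONFIDENCE BOUNDS

Let $c_0,c_1$ be sufficiently large universal integers, and set
$$\ell=\lceil\log_2T\rceil+20,\qquad K=2^\ell,\qquad R=12H .$$
Let $J_\xi=c_1B\ell$ for arrival contexts and $J_\xi=c_1\ell$ for abandonment contexts. The exploration bonus is
$$b_\xi=c_0\big(L\sqrt{\alpha_\xi}+\ell^5H\alpha_\xi\big),\qquad \alpha_\xi=J_\xi/\max(n_\xi,1).$$

We use the first $n_\xi$ inputs of context $\xi$, and give the $i$-th one the *stamp* $\lfloor(i-1)K/n_\xi\rfloor$. A window $[j,k]\subseteq[0,K-1]$ of $W$ consecutive stamps contains at least $\lfloor Wn_\xi/K\rfloor$ inputs. From these, in order, we form $J_\xi$ disjoint groups of size $\nu=\lfloor Wn_\xi/(KJ_\xi)\rfloor$. Define $\mathrm{LCB}^\xi_{j,k}(f)$ as the $\lceil J_\xi/25\rceil$-th smallest of the numbers
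$$\frac1{\nu+1}\sum_{z\in\text{group}}f(z).$$
This estimator is monotone in $f$. In all cases, including $\nu=0$,
$$1/(\nu+1)\le\alpha_\xi K/W. \tag{1}$$

### 3.2 FINDING AN OPTIMISTIC POLICY

Write $l_k=\lfloor\log_2(k+1)\rfloor$, and use the convention $FV_j=0$ for $j<0$.

**Algorithm 2.** Set $V_0=0$. For $k=0,\dots,K-1$, with $j_l=k+1-2^l$, define
$$U_k(s)=\sum_{l=0}^{l_k}\mathrm{LCB}^{\xi(s)}_{j_l,k}\big(FV_{j_l}(s,\cdot)-FV_{j_{l+1}}(s,\cdot)\big), \tag{2}$$
$$V_{k+1}(s)=\max\big\{V_k(s),\ \min\{R,\ U_k(s)+b_{\xi(s)}-g\}\big\}. \tag{3}$$
Return $V^{n,g}=V_K$.

The arguments in (2) are non-negative and sum to $FV_k(s,\cdot)$, so $U_k$ estimates $\mathcal TV_k$ from below. By induction, $V_j$ depends only on inputs with stamps below $j$. Each argument is therefore evaluated on a window that played no part in its construction.

The recursion only needs states built from observed types, of which there are at most $4(T+1)^{2B}$. For $T\ge B$, the algorithm uses $T^{O(B)}$ arithmetic operations and evaluations of compatibility and reward.

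## 4 REGRET BOUNDS

### 4.1 BOUNDING THE BIAS

The birth-death formulas used in (TSAC) are unavailable here. We instead compare two copies of the system directly.

**Proposition 1.** *Under Assumption 1, the model has bias bounds $(1,3B)$.*

**Proposition 2.** *Under Assumption 2, the model has bias bounds $L=O(\kappa B\log 2B)$ and $H=O(\kappa B^2)$.*

### 4.2 REGRET ANALYSIS

In the next bound, the span $H$ multiplies only the logarithmic term. All implied constants in this paper are universal.

**Proposition 3.** *For every model with bias bounds $(L,H)$, Algorithm 1 satisfies*
$$\mathcal R(T)=O\big(L\sqrt{CBT\log T}+HCB\log^7T\big).$$
*In particular, for every type space and compatibility relation, its regret is*
$$O\big(\sqrt{CBT\log T}+CB^2\log^7T\big)$$
*under Assumption 1, and $\tilde O(\kappa B^{1.5}\sqrt{CT}+\kappa CB^3)$ under Assumption 2.*

## 5 LOWER BOUND

One might expect monotonicity to let the agent share data between levels, or removal to let it stay at a single level. In the worst case, neither improves the rate.

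**Proposition 4.** *There are universal constants $c,c'>0$ with the following property. Let $1\le C\le B+1$, let the sizes of the levels differ by at most one, and let $T\ge(2B)^{c'}$. Then every learning algorithm has $\mathcal R(T)\ge c\sqrt{CBT}$ on some model with $5B+2$ types that satisfies Assumption 1.*

Combining Propositions 3 and 4, and enlarging $c'$ if necessary, gives the main result.

**Corollary 1.** *For these levels and horizons, the minimax regret under Assumption 1 lies between $c\sqrt{CBT}$ and $O(\sqrt{CBT\log T})$.*

## 6 CONCLUSION AND FUTURE WORK

The cost of learning a matching queue is governed by how many entities can wait and how many arrival laws there are. It need not grow with the number of types or the complexity of their compatibilities. We have not closed the $\sqrt{\log T}$ gap, or determined the exact rate for short horizons or under Assumption 2. The algorithm runs in polynomial time only for fixed $B$. Another open direction is to let arrivals on one side respond to the length of the other.

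## A BEHAVIOR UNDER THE OPTIMAL POLICY

For $\beta<1$, let $V_\beta=\mathcal T(\beta V_\beta)$ be the optimal discounted value. It suffices to show, uniformly in $\beta$, that $V_\beta$ has span at most $H$ and that $F(\beta V_\beta)(s,\cdot)$ has span at most $L$.

To see this, take $h=\beta(V_\beta-\inf V_\beta)$. Then $\mathcal Th-h=(1-\beta)V_\beta$ takes values in an interval of length $(1-\beta)H$. Telescoping $h$, under an arbitrary policy and under the greedy one, shows that this interval contains $g^*$. Taking $\beta$ close to $1$ gives Definition 1.

**Proof of Proposition 1.** Rewards lie in $[-2B,B]$. We use the standard method of propagating an inequality through value iteration (Koole, 2007). Suppose that
$$V(x+\theta,i)\le V(x,i)+1 \tag{4}$$
whenever $x+\theta$ fits the buffers. Then $Q=Q(\beta V)$ satisfies
$$0\le Q(y+\theta)-Q(y)\le1. \tag{5}$$
The lower bound holds because $\theta$ can be removed. For the upper bound, imitate at $y$ an optimal action for $y+\theta$. If that action removes $\theta$, nothing is lost. If it matches $\theta$, remove the partner and lose at most $1$. If it keeps $\theta$, use (4) and $\chi\ge0$.

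We next show that $\mathcal T(\beta V)$ satisfies (4). By (5), it suffices to couple the events so that the outcome from $x+\theta$ is contained in the outcome from $x$ plus one entity. By symmetry, let $\theta$ be a customer, and let $x$ have $m$ customers. In the server channels, use identical events. In the customer arrival channel, $\lambda_{m+1}\le\lambda_m$ lets every arrival to $x+\theta$ also arrive to $x$.

For abandonment, put $p=\gamma(m)/m$, with $p=0$ if $m=0$, and $p'=\gamma(m+1)/(m+1)$. Let each common customer be the one to leave both pools with probability $\min(p,p')$. If $p>p'$, then with further probability $p-p'$ let it leave $x$ while $\theta$ leaves $x+\theta$. This is possible because
$$m(p-p')=\gamma(m)-\gamma(m+1)+p'\le p'.$$
In all remaining outcomes $x$ loses nobody, so the containment holds throughout.

Iterating from $V=0$ proves (4) and (5) for $V_\beta$. Pools have at most $2B+1$ entities, so $V_\beta$ has span at most $2B+1\le3B$. Finally, $F(\beta V_\beta)(s,\cdot)$ lies in $[Q(x),Q(x)+1]$ for arrivals, and in $[Q(x)-1,Q(x)]$ for abandonments. ∎

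**Proof of Proposition 2.** A *leader* starts from a pool $y$ and acts optimally for discount $\beta$. A *follower* starts from $y'$ and simulates the leader, using the same channels. We bound the time until their pools agree by a supermartingale argument, of the kind used for non-negatively curved chains (Münch & Salez, 2022). Each side passes through two phases.

*Equalizing the lengths.* Events on this side are independent in the two systems, given the channel. The follower keeps every entity, except that it removes any excess over the leader's length. Let $d\in[0,B]$ be the gap in lengths after the actions. The phase ends when $d=0$.

If $d>0$, the next event changes it by some $\Delta\in\{-1,0,1\}$, and the actions can only decrease it further. Monotonicity gives $\mathbb E\Delta\le0$. The leader alone has an abandonment with probability at least $1/(8\kappa)$, so $\mathbb E\Delta^2\ge1/(8\kappa)$. The function $d(2B+2-d)$ is increasing on $[0,B+1]$, and hence has drift at most $-1/(8\kappa)$. From an initial gap $d$, the phase therefore lasts at most $16\kappa(B+1)d$ steps in expectation.

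*Equalizing the types.* Fix a bijection between the two queues. Give them identical arrivals, each paired with its copy, and let partners abandon together. Whenever the leader matches or removes an entity, the follower removes its partner. Only the original pairs can differ in type. While $j$ of them remain, one abandons with probability at least $j/(4\kappa B)$ per step. This phase lasts at most $4\kappa B(1+\ln B)$ steps in expectation.

Once both sides agree, the follower copies the leader. Rewards lie in $[0,1]$, so
$$Q(\beta V_\beta)(y)-Q(\beta V_\beta)(y')\le1+16\kappa(B+1)d_0+8\kappa B(1+\ln B),$$
where $d_0$ is the sum over the two sides of the absolute differences in length. We always have $d_0\le2B+2$, which gives $H$. Two outcomes of the same state have $d_0\le1$, which gives $L$. ∎

## B FINDING AN OPTIMISTIC POLICY

### B.1 CONFIDENCE BOUNDS

We use the following case of Theorem 1 of Feige (2006). If $X_1,\dots,X_\nu$ are independent and non-negative with mean $1$, then $\mathbb P(\sum_iX_i<\nu+1)\ge1/13$.

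**Lemma 1.** *Fix a bounded $f$. Suppose that at most $J/100$ of the $J$ groups are arbitrary, and that the others consist of independent draws from $P$. Each of the following fails with probability at most $\exp(-J/1250)$.*

*(a) $\mathrm{LCB}(f)\le Pf$, provided that $f\ge0$.*

*(b) $\mathrm{LCB}(f)\ge\frac{\nu}{\nu+1}Pf-10\sqrt{\mathrm{Var}_P(f)/(\nu+1)}$.*

*For binary inputs, if (a) and (b) hold for the indicators of $\{0\}$ and $\{1\}$, then they hold for all $f$.*

*Proof.* Call the groups of independent draws clean. By Feige's inequality, each clean group has statistic at most $Pf$ with probability at least $1/13$. This is also true, trivially, if $Pf=0$ or $\nu=0$. The expected number of such groups exceeds $0.07J$, while failure of (a) requires fewer than $0.04J$.

By Chebyshev's inequality, each clean group falls below the bound in (b) with probability at most $0.01$. Failure of (b) requires at least $0.03J$ clean groups to do so. In both cases, Hoeffding's inequality with deviation $0.02J$ gives the claim.

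For binary inputs, write $f=\min f+t\mathbf 1_E$ with $t\ge0$. Then $\mathrm{LCB}(f)=\frac\nu{\nu+1}\min f+t\,\mathrm{LCB}(\mathbf 1_E)$, and both inequalities transfer. ∎

### B.2 A POTENTIAL ON SEQUENCES OF ITERATES

Let $\mathcal W$ be the convex set of non-decreasing vectors $(w_0,\dots,w_{K-1})\in[0,R]^K$. Extend each vector by $w_j=0$ for $j<0$ and $w_j=R$ for $j\ge K$. Put $D_{l,j}(w)=w_j-w_{j-2^l}$, and let
$$\rho=R/K,\qquad\delta=1/(4\ell^2),\qquad\phi(d)=(d+\rho)\ln(1+d/\rho).$$
Define
$$\Psi(w)=\frac1K\sum_{k=0}^{K-1}w_k-\frac\delta K\sum_{l=0}^{2\ell}\sum_{j\in\mathbb Z}\big[\phi(D_{l,j}(w))-\phi(D_{l,j}(0))\big].$$
Only finitely many terms are non-zero. The function $\Psi$ is concave, and $\Psi(0)=0$.

For each $l$, the coordinate $w_k$ appears in two increments, with opposite signs. The derivative $\phi'$ varies by $\ln(K+1)$ on $[0,R]$, and $\delta(2\ell+1)\ln(K+1)\le1/2$. Therefore
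$$\frac1{2K}\le\frac{\partial\Psi}{\partial w_k}\le\frac3{2K}\quad\text{on }\mathcal W. \tag{6}$$

The next lemma says that if the increments of a random sequence are hard to estimate, then $\Psi$ has a large Jensen gap. Let $\mathcal G=\{2^i\rho:0\le i\le\ell+2\}$.

**Lemma 2.** *Let $w$ be a random element of $\mathcal W$ with mean $\bar w$. Let $\alpha>0$ and $\varepsilon_l=\alpha K2^{-l}$. There are thresholds $\tau_{l,j}\in\mathcal G$ for which the quantities*
$$\mathrm{err}_{l,j}=\mathbb E(D_{l,j}-\tau_{l,j})_++\varepsilon_l\tau_{l,j}+10\sqrt{\varepsilon_l\mathrm{Var}(D_{l,j}\wedge\tau_{l,j})}$$
*satisfy*
$$\frac1K\sum_{l=0}^{\ell}\sum_{j=0}^{K-1}\mathrm{err}_{l,j}\le\frac23\big(\Psi(\bar w)-\mathbb E\Psi(w)\big)+O(\ell^5R\alpha).$$

*Proof.* Let $G_{l,j}=\mathbb E\phi(D_{l,j})-\phi(\mathbb ED_{l,j})\ge0$. Then
$$\Psi(\bar w)-\mathbb E\Psi(w)=\frac\delta K\sum_{l=0}^{2\ell}\sum_jG_{l,j}.$$

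Consider one increment $D$, with mean $m$ and gap $G$. Since $\phi''(d)=1/(d+\rho)$,
$$\phi(d)-\phi(m)-\phi'(m)(d-m)\ge\frac{(d-m)^2}{2(\max(d,m)+\rho)}.$$
The left side has mean $G$ at $d=D$, and is increasing for $d\ge m$. The right side is at least $(d-m)/4$ when $d\ge2m+\rho$. Hence, for every $\tau\ge\max(m,\rho)$,
$$\mathrm{Var}(D\wedge\tau)\le\mathbb E(D\wedge\tau-m)^2\le4\tau G,\qquad\mathbb E(D-2m-\rho)_+\le4G. \tag{7}$$

Choose $A=2^a\in[48\ell^2,96\ell^2)$. Since $\ell\ge20$, we have $a\le\ell$. For $j\in\mathbb Z$, let $\tau_{l,j}$ be the smallest element of $\mathcal G$ that is at least
$$\rho+2(\bar w_{j+A2^l}-\bar w_{j-A2^l}).$$
Rounding costs at most a factor two, so telescoping gives
$$\sum_{j=0}^{K-1}\tau_{l,j}\le2R+8A2^lR\le10A2^lR. \tag{8}$$

We charge the truncation errors to a longer scale. Each $D_{l+a,j'}$ is the sum of the $A$ non-negative increments $D_{l,j'-i2^l}$, $0\le i<A$. Each of their thresholds is at least $t=\rho+2\mathbb ED_{l+a,j'}$. The function $d\mapsto(d-t)_+$ is superadditive on $[0,\infty)$, so (7) gives
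$$\sum_{i=0}^{A-1}\mathbb E(D_{l,j'-i2^l}-\tau_{l,j'-i2^l})_+\le\mathbb E(D_{l+a,j'}-t)_+\le4G_{l+a,j'}.$$
Summing over $j'$ counts each shorter increment $A$ times. Since $4/A\le\delta/3$,
$$\sum_j\mathbb E(D_{l,j}-\tau_{l,j})_+\le\frac\delta3\sum_jG_{l+a,j}.$$

For the other two terms, (7) and the AM-GM inequality give
$$\varepsilon_l\tau_{l,j}+10\sqrt{\varepsilon_l\mathrm{Var}(D_{l,j}\wedge\tau_{l,j})}\le\frac\delta3G_{l,j}+\frac{301}\delta\varepsilon_l\tau_{l,j}.$$
Sum these bounds and divide by $K$. The $G$ terms contribute at most two thirds of the Jensen gap. By (8), the rest is at most $3010(\ell+1)AR\alpha/\delta=O(\ell^5R\alpha)$. ∎

### B.3 OPTIMISM

Fix $h$ from Definition 1 with $\epsilon=H/T$. Let $g^\circ$ be the largest point of the grid $\{-H/T,0,H/T,\dots,H\}$ that is at most $g^*-H/T$. Then
$$\mathcal Th-h\ge g^\circ\ge g^*-2H/T .$$
The *reference chain* is the true system under the policy that is greedy for $h$.

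In this subsection the data and $n$ are fixed, and $V_k$ denotes the iterates for $g=g^\circ$. Define
$$u_k(s)=\min\{R,\ V_k(s)-h(s)+H\},$$
$$w_k(s,z)=\min\{R,\ FV_k(s,z)-Fh(s,z)+H\}.$$
Let $s'$ be the next state of the reference chain. The greedy action for $h$ is feasible in the maximum defining $QV_k$, so
$$w_k(s,z)\ge\mathbb E[u_k(s')\mid s,z]\ge0. \tag{9}$$
In particular, the vectors $u(s)$ and $w(s,z)$, with indices $0,\dots,K-1$, lie in $\mathcal W$. Put $\Phi(s)=\Psi(u(s))\ge0$.

For $k<K$, $l\le l_k$ and $\tau\in\mathcal G$, with $j_l=k+1-2^l$, consider
$$f_{k,l,\tau}=\big(D_{l,j_l}(w(s,\cdot))\wedge\tau\big)+\mathbf 1_{l=l_k}\big(Fh(s,\cdot)-H\big).$$
Call $s$ *accurate* if Lemma 1(b) holds for $\mathrm{LCB}^{\xi(s)}_{j_l,k}(f_{k,l,\tau})$ for all such triples. For fixed $s$, the function $f_{k,l,\tau}$ depends only on inputs with stamps below $j_l$.

**Lemma 3.** *If $s$ is accurate and $\Phi(s)<R/4$, then $\mathbb E[\Phi(s')\mid s]\le\Phi(s)-R/(4K)$.*

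*Proof.* Write $\alpha,b$ for $\alpha_{\xi(s)},b_{\xi(s)}$. Apply Lemma 2 to $w=w(s,z)$ with $z\sim P_{\xi(s)}$, and let $\mathrm{Gap}=\Psi(\bar w)-\mathbb E\Psi(w)$.

Each $f_{k,l,\tau}$ is pointwise at most the $l$-th argument in (2). For $l<l_k$, this is because truncation reduces increments. For $l=l_k$, it follows from $w_j+Fh-H\le FV_j$. Moreover, $Fh-H$ is at most $H$ and has standard deviation at most $L$. Monotonicity of the estimator, accuracy and (1) now give
$$U_k(s)\ge\bar w_k+\mathcal Th(s)-H-\pi_k, \tag{10}$$
where
$$\pi_k=\sum_{l\le l_k}\mathrm{err}_{l,k+1-2^l}+H\varepsilon_{l_k}+10L\sqrt{\varepsilon_{l_k}}.$$
Each pair $(l,j)$ occurs for at most one $k$, and $\varepsilon_{l_k}\le2\alpha K/(k+1)$. By Lemma 2,
$$\frac1K\sum_k\pi_k\le\frac23\mathrm{Gap}+O(L\sqrt\alpha+\ell^5H\alpha). \tag{11}$$
The implied constant does not depend on $c_0$.

If $u_{k+1}(s)<R$, then $V_{k+1}(s)<R$. In this case (3), (10) and $\mathcal Th-h\ge g^\circ$ give $u_{k+1}(s)\ge\bar w_k-\pi_k+b$. Otherwise $u_{k+1}(s)=R\ge\bar w_k$. In both cases,
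$$\bar w_k-u_k\le(u_{k+1}-u_k)+\pi_k-b\,\mathbf 1_{u_{k+1}<R}.$$

By (6) and $\Phi(s)<R/4$, fewer than $K/2$ of $u_0,\dots,u_{K-1}$ equal $R$. Hence at least $K/2$ of these indicators equal one. The mean value theorem and (6) yield
$$\Psi(\bar w)-\Phi(s)\le\frac3{2K}\Big(R+\sum_k\pi_k\Big)-\frac b4\le\mathrm{Gap}-\frac b8 .$$
The last step uses (11), $\alpha\ge1/K$ and a sufficiently large $c_0$.

Finally, concavity and monotonicity of $\Psi$, together with (9), give
$$\mathbb E[\Phi(s')\mid s]\le\mathbb E\Psi(w)=\Psi(\bar w)-\mathrm{Gap}\le\Phi(s)-b/8 .$$
This proves the lemma, since $b\ge2R/K$ when $c_0\ge24$. ∎

## C REGRET ANALYSIS

We may assume $T\ge B$, since otherwise the trivial bound $HT$ suffices.

**Lemma 4.** *With probability at least $1-1/T$, the following hold at every state $s$ visited by the learner, for every count vector $n$ and grid point $g$.*

*(i) If $V^{n,g}(s)>0$, then $V^{n,g}(s)+g-b_{\xi(s)}\le\mathcal TV^{n,g}(s)$.*

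*(ii) $V^{n,g^\circ}(s)>0$.*

*Proof.* Draw in advance a table of $T$ independent inputs for each context, and let the $i$-th visit reveal the $i$-th entry. This defines $V^{n,g}$ for every $n$ whose entries are zero or powers of two up to $T$.

Let $\mathcal E$ be the event that Lemma 1(a) and (b) hold for all functions, in every abandonment context, count and window. Only the two indicators need to be checked. Thus $\mathbb P(\mathcal E^c)\le K^4\exp(-c_1\ell/1250)$, which is at most $1/(2T)$ for large $c_1$.

A *template* is a channel together with a list of at most $2B$ positions in the arrival tables. Every visited state is described by a template. There are at most $4(2CT+1)^{2B}$ templates, $\ell^{4(B+1)}$ count vectors and $T+2$ grid points. This gives at most $K^{14B}$ combinations.

Fix one combination and condition on the entries named by the template. Suppose that they describe a state $s$. The conditioning affects at most $2B\le J_\xi/100$ groups in any window of an arrival context. Put $p_0=\exp(-c_1B\ell/1250)$.

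*Part (i).* Suppose that $s$ has an arrival context. For each term of (2), condition also on all inputs with stamps below $j_l$. The argument is then fixed, and Lemma 1(a) applies. Except with probability $K(\ell+1)p_0$, we obtain
$$U_k(s)\le\mathcal TV_k(s)\le\mathcal TV_K(s)\quad\text{for all }k<K.$$
For an abandonment context, the same holds on $\mathcal E$. If $V_K(s)>0$, then (3) gives $V_K(s)\le U_k(s)+b_{\xi(s)}-g$ for some $k$. This proves (i).

*Part (ii).* Take $g=g^\circ$, and run the reference chain $\tilde s_0=s,\tilde s_1,\dots$ with fresh randomness. Given the template entries, its path is independent of the tables. Condition on this path, and apply Lemma 1(b) as above. The probability that one of $\tilde s_0,\dots,\tilde s_{K-1}$ is an inaccurate state with an arrival context is at most
$$K^2(\ell+1)(\ell+3)p_0. \tag{12}$$

Now fix tables for which $\mathcal E$ holds and $V_K(s)=0$. Then $u_k(s)\le H$ for all $k$, so $\Phi(s)\le3H/2=R/8$ by (6). Stop the chain when it reaches an inaccurate state, when $\Phi\ge R/4$, or at time $K$, whichever comes first. By Lemma 3, the stopped process
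$$\Phi(\tilde s_t)+tR/(4K)$$
is a non-negative supermartingale. If $\tilde s_0,\dots,\tilde s_{K-1}$ are all accurate, its final value is at least $R/4$. By Markov's inequality, this has probability at most $1/2$.

On $\mathcal E$, every inaccurate state has an arrival context. Averaging over the tables, we find that $\mathbb P(\mathcal E,\ V_K(s)=0)$ is at most twice (12).

For each combination, the probability that $\mathcal E$ holds and (i) or (ii) fails is therefore at most $K^4p_0$. For large $c_1$ we have $K^{14B+4}p_0\le1/(2T)$, and a union bound completes the proof. ∎

**Proof of Proposition 3.** Let $V^t,g_t,b_t$ be the function, target and bonus used at step $t$. The action is greedy, and $V^t$ is determined before the input is drawn. Hence
$$\mathcal R(T)=\mathbb E\sum_t\big[g^*+V^t(s_t)-\mathcal TV^t(s_t)\big]+\mathbb E\sum_t\big[V^t(s_{t+1})-V^t(s_t)\big].$$

The second sum is at most $R+\sum_{t<T}[V^t(s_{t+1})-V^{t+1}(s_{t+1})]$. If the count vector does not change, then either $V^{t+1}=V^t$ or $V^t(s_{t+1})=0$. In both cases the term is non-positive. The count vector changes at most $4(B+1)\ell$ times, so this sum is $O(HB\ell)$.

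For the first sum, consider the event of Lemma 4. By (ii), the target never falls below $g^\circ$, and the loop always ends with $V^t(s_t)>0$. By (i), the $t$-th term is then at most
$$g^*-g_t+b_t\le2H/T+b_t.$$
Off this event each term is at most $H+R$, which contributes $O(H)$ in expectation.

At the $i$-th visit to a context, $\max(n_\xi,1)\ge i/2$. If the context is visited $T_\xi$ times, its bonuses sum to $O(L\sqrt{J_\xi T_\xi}+HJ_\xi\ell^6)$. Since $\sum_\xi T_\xi=T$ and $\sum_\xi J_\xi=O(CB\ell)$, the Cauchy-Schwarz inequality gives
$$\sum_tb_t=O\big(L\sqrt{CBT\ell}+HCB\ell^7\big).$$
This proves the general bound. The two special cases follow from Propositions 1 and 2. ∎

## D PROOF OF THE LOWER BOUND

The construction has $B$ small markets, each with one unknown sign per level. A further market makes it costly to stop the server queue from moving through all levels. We conclude by Assouad's method (see Yu, 1997).

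We use rewards twice as large as those of the final model, which changes the regret only by a factor two. Throughout, $\mathcal O$ denotes a quantity of absolute value at most $(2B)^{O(1)}\sqrt T$.

### D.1 THE MODELS

Let $p=1/(32B)$ and $\epsilon=\frac1{72}\sqrt{CB/T}$. For large $c'$, we have $(2C+1)\epsilon\le1/2$.

Market $i\in\{1,\dots,B\}$ has customer types $(i,\pm1)$ and server types $(i,\pm1),(i,0)$. Customer $(i,o)$ is compatible with servers $(i,o)$ and $(i,0)$. There is also a customer type $\star$ and a server type $\star$, compatible only with each other. Every match is worth $1$, and there is no abandonment.

Holding costs are $3p/2$ for market customers and $0$ for $\star$ servers. All other entities cost $2$ per step, and we call them *costly*.

The models are indexed by $\sigma\in\{\pm1\}^{B\times C}$. The per-step arrival probabilities, including the choice of channel, are:

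- $p/8$ for each $\star$ type;
- $p$ for each market customer and each server $(i,0)$;
- $p(1-2q\epsilon+o\,\sigma_{i,q}\epsilon)$ for server $(i,o)$ with $o=\pm1$, when the server queue is at level $q\in\{1,\dots,C\}$.

These sum to less than $1/4$ on each side and are non-increasing in $q$. After halving the rewards, Assumption 1 holds.

### D.2 A BOUND ON THE REWARD

For a pool $x$, let $m(x)$ count the $\star$ servers and $e(x)$ the costly entities. Let $k(x)$ count the markets with a waiting customer, and let $\chi(x)$ be the total holding cost. Define
$$h_0(x)=\frac{k(x)}8+\sum_{j=0}^{m(x)-1}\frac{B-j}{B+1},\qquad h(x)=h_0(x)-\frac{e(x)}2+\chi(x).$$
Both functions are $O(B)$. Let $x_t$ be the pool at the start of step $t$. Every match uses a costly entity, so every action satisfies
$$r_t+h(x_{t+1})\le h_0(x_t)+e(x_t)+\Gamma_t, \tag{13}$$
where $\Gamma_t$ is given by the following table.

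| Arrival | $\Gamma_t$ |
|---|---|
| Customer of a market with no waiting customer | $1/8$ |
| Market server compatible with a waiting customer, its market having exactly one | $7/8$ |
| Market server compatible with a waiting customer, its market having several | $1$ |
| $\star$ server | $(B-m(x_t))/(B+1)$ |
| $\star$ customer | $m(x_t)/(B+1)$ |
| Anything else, or no arrival | $0$ |

Call a pool *regular* if it has no costly entity and at most one customer per market. Call step $t$ regular if $x_t$ and $x_{t+1}$ are regular and (13) is an equality. A regular step matches whenever possible, keeps $\star$ servers up to capacity, and keeps one unmatched customer in each market that has any. Its only freedom is which customer to keep. Let $I$ be the number of irregular steps.

At a regular pool, let $o_i(x)\in\{0,\pm1\}$ be the sign of the customer waiting in market $i$, or zero if there is none. At other pools, put $o_i(x)=0$. Let $q_t$ be the server level, and set
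$$a_{i,t}=\sigma_{i,q_t}o_i(x_t),\qquad g_0=\frac{Bp}4+\frac{pB}{8(B+1)}.$$

Subtract $h(x_t)$ from the right side of (13), and take the conditional mean. The $\star$ types contribute $pB/(8(B+1))$, and the costly entities contribute $-e(x_t)/2$. A market contributes:

- $p/4$ if it has no customer;
- $p/4+\frac78p\epsilon(o\,\sigma_{i,q_t}-2q_t)\le p/4$ if it has one customer, of sign $o$;
- at most $3p-3p=0$ if it has several.

At an irregular pool, the total is thus at most $g_0-p/4$. Also, any slack in (13) is a multiple of $1/(8(B+1))\ge p/4$. Each irregular pool makes at most two steps irregular. Telescoping $h$ therefore gives, for every policy,
$$\mathbb E\sum_tr_t\le g_0T+\frac78p\epsilon\sum_i\mathbb E\sum_t\big(a_{i,t}-2q_t|o_i(x_t)|\big)-\frac p8\mathbb EI+O(B). \tag{14}$$
If $I=0$ almost surely, equality holds up to $O(B)$.

Let the *oracle* take only regular steps, keeping a customer of sign $\sigma_{i,q_t}$ whenever it can. By Proposition 1, its expected reward is at most $Tg^*+O(B)$. The second term in (14) is $\mathcal O$ for every policy, so the learner's regret is at least $\frac p8\mathbb EI-\mathcal O$. If this regret exceeds $\sqrt{CBT}$ for some $\sigma$, we are done. We may therefore assume that $\mathbb EI=\mathcal O$ for every $\sigma$.

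### D.3 OCCUPATION TIMES

Fix $i$ and let $\zeta_t=(m(x_t),|o_i(x_t)|)$. With regular steps and $\epsilon=0$, this is a Markov chain with some kernel $P_0$. The first coordinate moves to each neighbor with probability $p/8$, and the second flips with probability $2p$. The chain is symmetric and connected, with $2(B+1)$ states. Its stationary law is uniform, and its expected hitting times are $(2B)^{O(1)}$.

For $|f|\le1$ with uniform mean $\bar f$, the equation $\varphi-P_0\varphi=f-\bar f$ thus has a solution with $\|\varphi\|_\infty\le(2B)^{O(1)}$. In model $\sigma$, the conditional law of $\zeta_{t+1}$ given the history is within total variation distance
$$O(C\epsilon)+\mathbb P(\text{step }t\text{ is irregular}\mid\text{history})$$
of $P_0(\zeta_t,\cdot)$. Decompose $\sum_t(\varphi-P_0\varphi)(\zeta_t)$ into a boundary term, a martingale and these errors. For both the learner and the oracle, this gives
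$$\mathbb E\Big|\sum_tf(\zeta_t)-T\bar f\Big|\le O(\|\varphi\|_\infty)\big(\sqrt T+C\epsilon T+\mathbb EI\big)=\mathcal O. \tag{15}$$

We use three consequences of (15).

1. The value of $\mathbb E\sum_tq_t|o_i(x_t)|$ is the same for the learner and the oracle, up to $\mathcal O$.
2. For the oracle, $\mathbb E\sum_t|a_{i,t}|=T/2+\mathcal O$.
3. Let $T_q$ be the learner's time at level $q$, and $n=\lceil2T/C\rceil\le3T/C$. Each level contains at most a fraction $2/C$ of the lengths, so $\mathbb E(T_q-n)_+=\mathcal O$.

### D.4 COMPARING THE LEARNER WITH THE ORACLE

Under the oracle, $a_{i,t}$ has zero drift at $0$. At $+1$, it falls by $1$ through a match with probability at most $2p$. It falls by $2$ through a change of level with probability at most $p/4$. At $-1$, it rises by $1$ through a match with probability at least $3p/2$, and by $2$ through a replacement with probability $p$. Its drift is therefore at least $p(|a_{i,t}|/2-3a_{i,t})$. Summing over $t$ and using the second consequence,
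$$\mathbb E^{\mathrm{oracle}}\sum_ta_{i,t}\ge T/12-\mathcal O. \tag{16}$$

For the learner, let $S_{i,q}\in[-n,n]$ be the sum of $o_i(x_t)$ over its first $\min(n,T_q)$ steps at level $q$. Flipping $\sigma_{i,q}$ changes the input law only at that level. It moves two probabilities, each at least $p/2$, by $2p\epsilon$. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence, each such step contributes at most $16p\epsilon^2$.

Stop the history at the $n$-th such step, or at time $T$. By the chain rule and Pinsker's inequality, the two laws of $S_{i,q}$ are within total variation distance $\sqrt{8np\epsilon^2}\le1/72$. For uniformly random $\sigma$, it follows that $\mathbb E[\sigma_{i,q}S_{i,q}]\le n/72$. Summing over $q$ and using the third consequence,
$$\mathbb E^{\mathrm{learner}}\sum_ta_{i,t}\le T/24+\mathcal O. \tag{17}$$

Finally, apply (14) to the learner and its equality case to the oracle. By the first consequence, (16) and (17), the regret averaged over $\sigma$ is at least
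$$\frac78pB\epsilon\Big(\frac T{24}-\mathcal O\Big)-O(B).$$
Since $pB=1/32$ and $\epsilon T=\sqrt{CBT}/72$, this is $\Omega(\sqrt{CBT})$ for $T\ge(2B)^{c'}$ with $c'$ large enough. This proves Proposition 4. ∎
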